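\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=2.6cm,right=2.6cm,top=2.7cm,bottom=2.7cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\mH}{\mathbb H}
\newcommand{\mU}{\mathbb U}
\newcommand{\mY}{\mathbb Y}
\newcommand{\mE}{\mathbb E}
\newcommand{\mW}{\mathbb W}
\newcommand{\mF}{\mathbb F}
\newcommand{\mK}{\mathbb K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\sL}{\mathsf L}
\newcommand{\sR}{\mathsf R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf 1}
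\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title[Riccati equations without admissibility]{Differential Riccati equations and optimal feedback without admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We develop a Riccati theory for the finite-horizon linear quadratic problem, without final cost, for an arbitrary system node on separable Hilbert spaces. The control and observation operators may both be unbounded, and we assume neither admissibility nor well-posedness. On a dense space of smooth states, we prove that the optimal cost is locally Lipschitz in the horizon and solves a differential Riccati equation in Lur'e form, that the associated feedback loop can always be closed, and that the optimal cost is the limit of an explicit recursion built on the Yosida approximations of the control operator. We then eliminate the feedback and obtain a closed equation for the optimal cost, with a renormalized quadratic term. This last step requires any one of four assumptions: finitely many inputs or outputs; a transfer function that is bounded after a static output feedback; a bounded coercive observation; or a bounded observation and a resolvent estimate on the real axis. It applies to the wave equation with Neumann control in the energy space. Examples show that the closed equation may have other, smaller, solutions, and that general final costs cannot be allowed.
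\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Setting and main results}

Let $\mH$, $\mU$, $\mY$ be separable complex Hilbert spaces, for the states, the controls and the outputs, and set $\mE=\mU\times\mY$. We write $|\cdot|$ for their norms and $\|\cdot\|$ for norms of functions and operators. Let $A$ generate a strongly continuous semigroup on $\mH$, and extend it to a bounded operator from $\mH$ to $\cD(A^*)'$. Given
\[
B\in\cL(\mU,\cD(A^*)'),
\]
we equip $\mW=\{(x,u)\in\mH\times\mU \mid Ax+Bu\in\mH\}$ with the graph norm, and we take
\[
C\in\cL(\mW,\mY).
\]
The control system is
\begin{equation}\label{CS}
x'(t)=Ax(t)+Bu(t),\qquad y(t)=C(x(t),u(t)),\qquad x(0)=x_0 .
\end{equation}
Such a triple $(A,B,C)$ is called a \emph{system node} \cite[Section 4.7]{Sta05}. Nothing else is assumed unless we say so. In particular, an $L^2$ control may drive the state out of $\mH$ and produce an output which is only a distribution. We write $Cx=C(x,0)$ for $x\in\cD(A)$. We say that $C$ is \emph{bounded} if $C(x,u)=Cx$ on $\mW$ for an operator in $\cL(\mH,\mY)$, denoted by the same letter.

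Set $(Vf)(t)=\int_0^tf(s)\,ds$. For $x_0\in\mH$ and $u\in L^2((0,T);\mU)$, the mild solution $x\in C([0,T];\cD(A^*)')$ satisfies $Vx\in C([0,T];\mH)$ and $x=x_0+AVx+BVu$. Hence $(V^2x,V^2u)$ is continuous with values in $\mW$. A pair $(u,y)\in L^2((0,T);\mE)$ is \emph{feasible} for $x_0$ if $V^2y=C(V^2x,V^2u)$. This is the usual way of saying that $y$ is the output. We study the \emph{linear quadratic optimal control problem}
\begin{equation}\label{LQ}
P(T)[x_0]=\inf\Big\{\int_0^T\big(|y(t)|^2+|u(t)|^2\big)\,dt\ \Big|\ (u,y)\text{ is feasible for }x_0\Big\}.
\end{equation}
The feasible pairs form a closed affine space, so there is a unique optimal pair whenever the cost is finite.

When $B$ and $C$ are bounded, $P(T)$ is the quadratic form of a bounded operator, which solves
\begin{equation}\label{classical}
P'=A^*P+PA+C^*C-PBB^*P,\qquad P(0)=0,
\end{equation}
and the optimal control is $u(t)=-B^*P(T-t)x(t)$. Our goal is to extend these two facts to all system nodes.

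\medskip
A \emph{smooth trajectory} is a function $(x,u)\in C^\infty([0,+\infty);\mW)$ such that $x'=Ax+Bu$. Its \emph{pair} is $f=(u,C(x,u))$. Let $\cW$ be the space of the initial values $(x(0),u(0))$ of smooth trajectories, and let $\cX$ be the space of their initial states. For large real $k$, the Yosida approximations
\[
J_k=k(k-A)^{-1},\qquad B_k=J_kB\in\cL(\mU,\mH)
\]
give the smooth trajectories $t\mapsto e^{kt}(k^{-1}B_kv,v)$, $v\in\mU$. Since $\cW$ also contains $\cD(A^\infty)\times\{0\}$, it is dense in $\mW$, and $\cX$ is dense in $\mH$. The cost $P(T)$ is a nonnegative Hermitian form on $\cX$. If $(x,u)\in\cW$, then $x$ and $Ax+Bu$ belong to $\cX$. For a Hermitian form $Q[\cdot,\cdot]$ on $\cX$, with $Q[x]=Q[x,x]$, we can therefore define
\[
\sL(Q)[x,u]=2\re Q[Ax+Bu,x]+|C(x,u)|^2+|u|^2\qquad\forall (x,u)\in\cW .
\]
We call a family $(Q(t))_{t\ge0}$ of such forms \emph{Lipschitz} if $Q(0)=0$ and if, for every $T>0$, there is an integer $m$ such that
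\[
\big|Q(t)[x(0)]-Q(s)[x(0)]\big|\le m|t-s|\,\|(x,u)\|^2_{C^m([0,m];\mW)}
\]
for all $s,t\in[0,T]$ and all smooth trajectories.

Our first main result is the following.

\begin{theorem}\label{thm-feedback}
Let $(A,B,C)$ be any system node. The family $P$ defined by \eqref{LQ} is Lipschitz. There exist a null set $\cN\subset[0,+\infty)$ and linear maps $K(t):\cW\to\mU$, $t\notin\cN$, with the following properties.
\begin{enumerate}[label=\rm(\roman*)]
\item For $t\notin\cN$ and $(x,u)\in\cW$, the derivative $P'(t)[x]$ exists and
\begin{equation}\label{DRE}
P'(t)[x]=\sL(P(t))[x,u]-|K(t)(x,u)|^2 .
\end{equation}
The form $P'(t)$ is nonnegative, of rank at most $\dim\mY$.
\item Let $T>0$ and $x_0\in\cX$. The map sending the pair of a smooth trajectory starting from $x_0$ to
\begin{equation}\label{loop}
v(t)=K(T-t)(x(t),u(t))
\end{equation}
has a unique continuous extension to the pairs which are feasible for $x_0$ on $(0,T)$. This extension is an affine isometry onto $L^2((0,T);\mU)$. Two feasible pairs agree on an interval $(0,t)$ if and only if their images do, and
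\begin{equation}\label{cost}
\int_0^T\big(|y|^2+|u|^2\big)\,dt=P(T)[x_0]+\int_0^T|v|^2\,dt .
\end{equation}
In particular, the optimal pair is the only solution of the feedback equation $v=0$.
\item Let $Q$ be a Lipschitz family such that, for each $(x,u)\in\cW$, we have $Q'(t)[x]\le\sL(Q(t))[x,u]$ for almost every $t$. Then $Q\le P$. If $Q$ solves \eqref{DRE} with some $\widetilde K$ and if, for all $T>0$ and $x_0\in\cX$, the corresponding functions \eqref{loop} can be made arbitrarily small in $L^2$, then $Q=P$.
\end{enumerate}
\end{theorem}

\begin{remark}
For bounded $B$ and $C$, one can take $K(t)(x,u)=u+B^*P(t)x$, and \eqref{DRE} is \eqref{classical}. For boundary control, $K(T-t)(x(t),u(t))=0$ plays the role of a boundary condition. Assertion (ii) says that the closed loop is well posed as a map from the external input $v$ to $(u,y)$, even though the open loop need not be. We do not claim that the state stays in $\mH$ when $B$ is not admissible.
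\end{remark}

In the bounded case, the right-hand side of \eqref{classical} is the minimum of $\sL(P)[x,u]$ over $u$. For boundary control, $u$ is a trace of $x$ and cannot be varied alone. We vary it together with a boundary layer, and set
\begin{equation}\label{Rk}
\sR_k(Q)[x,u]=\inf_{v\in\mU}\sL(Q)\big[x+k^{-1}B_kv,\,u+v\big].
\end{equation}
If $Q$ is a bounded nonnegative form on $\mH$, then $\sL(Q)$ and $\sR_k(Q)$ are bounded forms on $\mW$. Our second result says that the Euler scheme for $Q'=\sR_k(Q)$ always converges to $P$.

\begin{theorem}\label{thm-Euler}
Let $(A,B,C)$ be any system node. For large $k$, the recursion
\begin{equation}\label{Euler}
P_{k,0}=0,\qquad P_{k,n+1}[x]=P_{k,n}[x]+\frac2k\,\sR_k(P_{k,n})[J_kx,0]
\end{equation}
defines bounded nonnegative forms on $\mH$. If $k\to+\infty$ and $2n/k\to T>0$, then $P_{k,n}[x]\to P(T)[x]$ for every $x\in\cX$.
\end{theorem}

The third result removes $K$ from \eqref{DRE}. We denote by $G(s)v=C((s-A)^{-1}Bv,v)$ the transfer function.

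\begin{theorem}\label{thm-closed}
Assume that at least one of the following holds:
\begin{enumerate}[label=$\bf (H_\arabic*)$]
\item\label{H1} $\mU$ or $\mY$ has finite dimension.
\item\label{H2} There is $F\in\cL(\mY,\mU)$ such that, on some right half-plane, $\id+FG(s)$ is invertible and $G(s)(\id+FG(s))^{-1}$ is bounded.
\item\label{H3} $C$ is bounded and $C^*C\ge\delta\,\id$ for some $\delta>0$.
\item\label{H4} $C$ is bounded and $\|B_k\|=O(\sqrt k)$ as $k\to+\infty$.
\end{enumerate}
Then, for all $(x,u)\in\cW$ and $T>0$,
\begin{equation}\label{closed}
P'(\cdot)[x]=\lim_{k\to+\infty}\sR_k(P(\cdot))[x,u]\qquad\text{in }L^1(0,T),
\end{equation}
and $P$ is the largest Lipschitz family with this property.
\end{theorem}

\begin{remark}
Assumption \ref{H2} holds with $F=0$ for all well-posed linear systems, regular or not. It holds with $F=\id$ when $\mY=\mU$ and $\re G(s)\ge0$, hence for all impedance passive systems. Assumptions \ref{H1} and \ref{H3} put no restriction on the unboundedness of $B$. Assumption \ref{H3} is the coercivity assumption of Nguyen and Tr\'elat \cite{NT}, who also require $B$ to be admissible. Their tracking cost is covered by adding the target to the state as a constant component. This does not change the pairs feasible for $0$ or the transfer function, which are all that the convergence argument depends on. We do not know whether \eqref{closed} holds for every system node.
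\end{remark}

\begin{remark}\label{rem-bounded}
Suppose that $P(T)[x]\le c_T|x|^2$ for all $x\in\mH$ and $T>0$. Taking $u=0$ shows that this holds if $C$ is bounded, or is an admissible observation operator. Then $P(T)$ is a bounded operator, and \eqref{DRE} and \eqref{closed} extend from $\cW$ to $\mW$. Indeed, by \eqref{DRE} and \eqref{Rk-proj} below, the difference quotients of $P$ and the forms $|K(t)\,\cdot\,|^2$ and $\sR_k(P(t))$ are nonnegative and bounded for the norm of $\mW$, locally uniformly in $t$ and uniformly in $k$.
\end{remark}

Under \ref{H4}, equation \eqref{closed} can be compared directly with \eqref{classical}.

\begin{corollary}\label{cor}
Assume \ref{H4}. For all $x\in\cD(A)$ and $T>0$, we have, in $L^1(0,T)$,
\begin{equation}\label{renormalized}
\frac{d}{dt}\langle Px,x\rangle=2\re\langle Px,Ax\rangle+|Cx|^2-\lim_{k\to+\infty}\Big|\Big(\id+\frac2kB_k^*PB_k\Big)^{-1/2}B_k^*Px\Big|^2 .
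\end{equation}
\end{corollary}

\begin{remark}
The bound in \ref{H4} follows from the admissibility of $B$ (see \cite{TW09}), but it is only an elliptic estimate. Consider $w_{tt}=\Delta w$ in a bounded Lipschitz domain $\Omega$, with $\partial_\nu w=u$ on $\partial\Omega$, $\mH=H^1(\Omega)\times L^2(\Omega)$ and $\mU=L^2(\partial\Omega)$. In dimension at least two, $B$ is in general not admissible \cite{LT90}. Here $k^{-1}B_kv=(\phi,k\phi)$, where $k^2\phi=\Delta\phi$ and $\partial_\nu\phi=v$. By the trace inequality,
\[
\|\nabla\phi\|^2+k^2\|\phi\|^2=\int_{\partial\Omega}v\bar\phi\le ck^{-1/2}|v|\big(\|\nabla\phi\|^2+k^2\|\phi\|^2\big)^{1/2}.
\]
Hence \eqref{renormalized} holds for every bounded observation, for example when $|Cx|^2$ is a local energy. The boundary observation $y=w_t|_{\partial\Omega}$ satisfies \ref{H2} with $F=\id$.
\end{remark}

\begin{remark}
The correction in \eqref{renormalized} cannot be dropped. Take $\mH=L^2(\mathbb R/\mathbb Z)$, $A=-\partial_s$, $B=\delta_0$ and $C=\id$. Optimizing along characteristics shows that, for $t<1$, $P(t)$ is the multiplication by $t-r^2/(1+r)$, where $r=(s+t-1)_+$ and $0<s<1$. Since $B_k=ke^{-ks}/(1-e^{-k})$, the limit in \eqref{renormalized} is $t^2|x(0)|^2/(1+t)$, while $|B_k^*P(t)x|^2\to t^2|x(0)|^2$.
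\end{remark}

The last statement explains why a selection principle appears in Theorem \ref{thm-closed} and why \eqref{LQ} has no final cost.

\begin{proposition}\label{pro-examples}
\begin{enumerate}[label=\rm(\alph*)]
\item There is a system node with $\dim\mY=1$ for which $P\ne0$ and the zero family also solves \eqref{closed}.
\item Consider $x_t+x_s=0$ on $(0,1)$ with $x(t,0)=u(t)$, and $\mH=L^2(0,1)$. There exist a nonnegative $P_0\in\cL(\mH)$ and $x_0\in\cD(A^\infty)$ such that
\[
T\mapsto\inf_u\Big(\int_0^T|u|^2\,dt+\langle P_0x(T),x(T)\rangle\Big)
\]
is not absolutely continuous on $[0,1]$.
\end{enumerate}
\end{proposition}

\subsection{Literature review}

Differential Riccati equations with unbounded coefficients have been obtained class by class. We refer to \cite{BDDM07,LT00} for analytic semigroups, to \cite{PS87} for the Pritchard--Salamon class, and to \cite{ABL05,AB} for coupled hyperbolic--parabolic systems. For admissible control operators, the results of \cite{DLT86,Tri96} require a smoothing observation. A history of the subject is given in \cite[Section 1.2]{AB}. For system nodes, existence and optimality conditions in finite horizon are studied in \cite{RS}. We are not aware of a differential Riccati equation or of a finite-horizon feedback synthesis in that generality.

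Our starting point is the paper \cite{NT} on the turnpike property. There the Riccati equation is stated for bounded $B$ only \cite[Proposition 2.1]{NT}, and an admissible $B$ is handled by replacing it with $B_k$ and passing to the limit in the optimal trajectories. Corollary \ref{cor} expresses the equation satisfied by the limiting cost in terms of the same operators $B_k$.

More is known in infinite horizon. The algebraic equation for admissible $B$ and bounded $C$ was obtained in \cite{FLT88}. Staffans \cite{Sta97} and Weiss and Weiss \cite{WW97} found, under regularity assumptions, that the weight of the control has to be corrected in this equation; see also the example in \cite{WZ98}. This is the closest antecedent of \eqref{renormalized}. Mikkola \cite{Mik} proved that the optimal feedback of a well-posed system is well posed. The stationary version of \eqref{DRE} for nodes is due to Opmeer and Staffans \cite{OS14}; see also \cite{Reis}. Spectral factorization and the Cayley transform, on which this theory largely rests, do not apply directly on a bounded time interval.

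If the input-output map $\mathbb D_T$ is bounded, Theorem \ref{thm-feedback} factorizes $\id+\mathbb D_T^*\mathbb D_T$ as $\mathbb X^*\mathbb X$ with $\mathbb X$ and $\mathbb X^{-1}$ causal. A general positive invertible operator has no such factorization \cite{Lar85}, whereas a scalar Wiener--Hopf operator does \cite{Bes19}. Several of our tools are classical in other fields. Identity \eqref{square} and equation \eqref{canonical} belong to the Liv\v sic--Brodskii theory of Volterra operators \cite{Bro71}. In finite dimension, the low rank of $P'$ underlies the Chandrasekhar equations \cite{Kai73}. The use of Laguerre functions to analyze the midpoint rule goes back at least to \cite{HM07}; see also \cite[Chapter 12]{Sta05}.

\subsection{Main ideas of the proofs}

We never try to define $B^*P$. The cost $P(t)[x_0]$ is the squared distance from any feasible pair $f$ to the space $\cG_t$ of the pairs feasible for $0$. We study this squared distance for \emph{all} smooth functions $f$ with values in $\mE$, feasible or not. It increases with $t$, and translation invariance bounds its growth by a perfect square $|\Gamma_tf|^2$, where $\Gamma_tf\in\mE$. Since $\Gamma_t$ is the identity on constants, the derivative is determined by its values on constants. These define one operator $\Theta(t)$ on $\mE$, with $0\le\Theta(t)\le\id$. The operator $\Theta$ gives $P'$, and $\id-\Theta$ gives the feedback.

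To identify $\Theta$, we apply $\Gamma_t$ to exponential trajectories. This yields solutions of $w'=k\Theta w$, and their orthogonal complement is spanned by solutions of $n'=k(\id-\Theta)n$. Both families grow at most polynomially in $k$. A determinant computation then shows that $\id-\Theta$ has rank $\dim\mU$. Under the assumptions of Theorem \ref{thm-closed}, we prove that $\Theta$ is a projection and that the span of the first family converges to its kernel. This is equation \eqref{closed}.

\subsection{Organization of the paper}

The operator $\Theta$ is constructed in Section \ref{sect-horizon}, and its rank is computed in Section \ref{sect-exp}. Theorems \ref{thm-feedback}, \ref{thm-Euler} and \ref{thm-closed} are proved in Sections \ref{sect-feedback}, \ref{sect-Euler} and \ref{sect-closed}. Appendix \ref{sect-examples} contains the proof of Proposition \ref{pro-examples}.

\medskip
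The letter $c$ denotes constants which may depend on the system and on the time intervals involved, but not on $k$. We write $\|f\|_{(a,b)}$ for the $L^2$ norm on $(a,b)$, and $f_h=f(h+\cdot)$.

\section{The optimal cost as a function of the horizon}\label{sect-horizon}

\subsection{Feasible pairs}

Fix $\omega\ge1$ larger than the growth bound of the semigroup. For $\re s\ge\omega$, set $b_s=(s-A)^{-1}B$. Then $Ab_s+B=sb_s$ and $b_k=k^{-1}B_k$. For real $k\ge\omega$, the resolvent estimate gives
\begin{equation}\label{bk}
\|b_k\|+\|C(k-A)^{-1}\|\le c,\qquad \|G(k)\|\le ck .
\end{equation}
Every smooth trajectory satisfies
\[
x(t)=b_\omega u(t)+e^{tA}\big(x(0)-b_\omega u(0)\big)+\int_0^te^{(t-s)A}b_\omega\big(\omega u(s)-u'(s)\big)\,ds .
\]
Applying this formula to $(x,u)$ and $(x',u')$, we get
\begin{equation}\label{smooth-bound}
\|(x(t),u(t))\|_{\mW}\le ce^{\omega t}\big(|x(0)|+|x'(0)|+\|u\|_{C^2([0,t];\mU)}\big)\qquad\forall t\ge0 .
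\end{equation}
Conversely, if $u$ is smooth and vanishes near $0$, the formula defines a smooth trajectory starting from $0$. Hence the control of a smooth trajectory can be cut off after any positive time. We call \emph{test trajectories} those with $x(0)=0$ and $u\in C_c^\infty((0,+\infty);\mU)$.

For $x_0=0$ and a locally square integrable control, we have, for $k\ge\omega$,
\begin{equation}\label{mild}
(k-A)^{-1}x(t)=\int_0^te^{(t-s)A}b_ku(s)\,ds,\qquad Vx=(\omega-A)^{-1}(\omega Vx-x)+b_\omega Vu .
\end{equation}
It follows that
\begin{equation}\label{Vx}
|Vx(t)|\le c\|u\|_{(0,t)}\qquad\forall t\in[0,T].
\end{equation}
It also follows that $\mF u=C(V^2x,V^2u)$ defines a bounded operator between the weighted spaces $L^2_\omega=e^{\omega t}L^2(0,+\infty)$. This operator is causal and commutes with right translations. Under the Laplace transform, it is the multiplication by $s^{-2}G(s)$. The pairs feasible for $0$ form the space
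\[
\cG_T=\big\{(u,y)\in L^2((0,T);\mE)\ \big|\ V^2y=\mF u\text{ on }(0,T)\big\}.
\]

\begin{lemma}\label{lem-G}
The space $\cG_T$ is closed and invariant under $V$, and the pairs of test trajectories are dense in it. Restriction maps $\cG_{T+h}$ into $\cG_T$. A function $f$ vanishing on $(0,h)$ belongs to $\cG_{T+h}$ if and only if $f_h\in\cG_T$.
\end{lemma}

\begin{proof}
Everything but the density follows from the above properties of $\mF$. Let $(u,y)\in\cG_T$, extend $u$ by zero, and take mollifiers $\rho_\varepsilon$ supported in $(\varepsilon,2\varepsilon)$. The operators $V$ and $\mF$ commute with convolution by $\rho_\varepsilon$. Hence the test trajectory with control $\rho_\varepsilon*u$ has output $\rho_\varepsilon*y$ on $(0,T)$, and it remains to let $\varepsilon\to0$.
\end{proof}

\subsection{Differentiability with respect to the horizon}

Let $\Pi_t$ be the orthogonal projection of $L^2((0,t);\mE)$ onto $\cG_t^\perp$. We apply it to functions on $(0,+\infty)$ after restriction, and extend its values by zero. By Lemma \ref{lem-G}, the projections $\Pi_t$ increase with $t$. For $f,g\in C^\infty([0,+\infty);\mE)$, set
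\[
\pi_t(f,g)=\langle\Pi_tf,g\rangle_{L^2},\qquad \pi_t(f)=\pi_t(f,f),\qquad \Gamma_tf=f(0)+\int_0^t(\Pi_tf')(s)\,ds .
\]
We identify $\xi\in\mE$ with a constant function, so that $\Gamma_t\xi=\xi$.

\begin{proposition}\label{pro-Theta}
For every $f\in C^\infty([0,+\infty);\mE)$, the function $t\mapsto\Gamma_tf$ is continuous, the function $t\mapsto\pi_t(f)$ is locally Lipschitz, and
\begin{equation}\label{square}
|\Gamma_tf|^2=|f(0)|^2+2\re\pi_t(f',f).
\end{equation}
There exist a null set $\cN$ and a strongly measurable family of self-adjoint operators $0\le\Theta(t)\le\id$ on $\mE$, independent of $f$, such that
\begin{equation}\label{derivative}
\frac d{dt}\pi_t(f)=\langle\Theta(t)\Gamma_tf,\Gamma_tf\rangle\qquad\forall t\notin\cN .
\end{equation}
\end{proposition}

\begin{proof}
Let $g=\Pi_tf'$ and $\phi=f(0)+Vg$ on $(0,t)$. Then $f-\phi=V(f'-g)$ belongs to $\cG_t$, so it is orthogonal to $g=\phi'$. Therefore
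\[
2\re\pi_t(f',f)=2\re\langle g,f\rangle=2\re\langle\phi',\phi\rangle=|\phi(t)|^2-|\phi(0)|^2,
\]
which is \eqref{square}.

The number $\pi_t(f)$ is the squared distance from $f$ to $\cG_t$. The last assertion of Lemma \ref{lem-G} thus gives $\pi_{t+h}(f)\le\|f\|_{(0,h)}^2+\pi_t(f_h)$. Since $f_h=f+hf'+O(h^2)$, we deduce from \eqref{square} that
\begin{equation}\label{increment}
0\le\pi_{t+h}(f)-\pi_t(f)\le h|\Gamma_tf|^2+O(h^2)\qquad\text{as }h\to0^+,
\end{equation}
locally uniformly in $t$. Hence $\pi_t(f)$ is locally Lipschitz. As the projections $\Pi_t$ increase, they are strongly continuous in $t$, and $\Gamma_tf$ is continuous.

Define $N(t)\in\cL(\mE)$ by $\langle N(t)\xi,\xi\rangle=\pi_t(\xi)$. For constants there is no remainder in \eqref{increment}, so $0\le N(t+h)-N(t)\le h\,\id$. A Lipschitz function with values in a Hilbert space is differentiable almost everywhere, and $\mE$ is separable. Hence $N$ has a strong derivative $\Theta(t)$ outside a null set $\cN\ni0$, and $0\le\Theta(t)\le\id$.

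Let $t\notin\cN$, and write $f=\xi+g$ with $\xi=\Gamma_tf$. Then $\Gamma_tg=0$. By \eqref{increment} and the continuity of $s\mapsto\Gamma_sg$, we have $\pi_{t+h}(g)-\pi_t(g)=o(h)$ for $h$ of either sign. The forms $(\pi_{t+h}-\pi_t)/h$ are nonnegative, so the triangle inequality shows that their values at $f$ and at $\xi$ have the same limit. This proves \eqref{derivative}.
\end{proof}

Let $f$ be the pair of a smooth trajectory with initial value $(x,u)$. The pairs feasible for $x$ form the space $f+\cG_t$, and $f'$ is the pair of a smooth trajectory starting from $Ax+Bu$. By polarization and \eqref{square}, we get
\begin{equation}\label{dictionary}
P(t)[x]=\pi_t(f),\qquad \sL(P(t))[x,u]=|\Gamma_tf|^2 .
\end{equation}
In particular, $\Gamma_tf$ vanishes when $(x,u)=0$, so it is a linear function of $(x,u)\in\cW$.

\section{Exponential trajectories}\label{sect-exp}

\subsection{Two differential equations with bounded coefficients}

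For real $k$, define $W_k(t)\in\cL(\mE)$ by $W_k(t)\xi=\Gamma_t(e^{k\cdot}\xi)$. We have $\langle W_k(t)\xi,\xi'\rangle=\langle\xi,\xi'\rangle+k\pi_t(e^{k\cdot}\xi,\xi')$. Polarizing \eqref{derivative}, we obtain
\begin{equation}\label{canonical}
W_k'=k\Theta W_k,\qquad W_k(0)=\id,
\end{equation}
in the sense of the corresponding strong integral equation. As a fundamental solution, $W_k(t)$ is invertible. Since $\Theta$ is self-adjoint, $W_{-k}(t)^*W_k(t)=\id$.

For $k\ge\omega$, $v\in\mU$ and $\eta\in\mY$, set $\nu_k\eta=(-G(k)^*\eta,\eta)$ and
\[
w_k(t)v=W_k(t)(v,G(k)v),\qquad n_k(t)\eta=e^{kt}W_{-k}(t)\nu_k\eta .
\]
Then
\begin{equation}\label{wn}
w_k'=k\Theta w_k,\qquad n_k'=k(\id-\Theta)n_k .
\end{equation}
Consequently, $w_k^*w_k$ and $n_k^*n_k$ are nondecreasing in $t$ and bounded below by $\id$. The ranges of $w_k(t)$ and $n_k(t)$ are orthogonal complements at $t=0$, hence at all times, because $W_{-k}^*=W_k^{-1}$. We denote by $p_k(t)$ the orthogonal projection onto the range of $w_k(t)$.

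The function $e^{k\cdot}(v,G(k)v)$ is the pair of the trajectory $e^{k\cdot}(b_kv,v)$. With the notation of \eqref{dictionary}, we thus have
\begin{equation}\label{Rk-proj}
\sR_k(P(t))[x,u]=\inf_{v\in\mU}|\Gamma_tf+w_k(t)v|^2=\big|(\id-p_k(t))\Gamma_tf\big|^2 .
\end{equation}

Along a smooth trajectory, set $z_k(t)=C(k-A)^{-1}x(t)$. Applying $C$ to $x-b_ku=(k-A)^{-1}(kx-x')$ gives
\begin{equation}\label{zk}
z_k'=kz_k-(y-G(k)u),\qquad\text{that is,}\qquad \langle z_k,\eta\rangle'=k\langle z_k,\eta\rangle-\langle f,\nu_k\eta\rangle .
\end{equation}
Let $\sigma_k(t,\eta)$ be the supremum of $|\langle z_k(t),\eta\rangle|$ over the smooth trajectories with $x(0)=0$ and $\|f\|_{(0,t)}\le1$.

\begin{lemma}\label{lem-growth}
We have
\begin{align}
|w_k(t)v|^2&=|v|^2+|G(k)v|^2+2kP(t)[b_kv],\label{w-norm}\\
|n_k(t)\eta|^2&=|\nu_k\eta|^2+2k\,\sigma_k(t,\eta)^2,\label{n-norm}
\end{align}
and test trajectories suffice in the definition of $\sigma_k$. Moreover, $\|w_k(T)\|+\|n_k(T)\|\le ck^3$ for every $T>0$.
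\end{lemma}

\begin{proof}
Identity \eqref{w-norm} is a case of \eqref{dictionary}. Let $\phi=e^{-k\cdot}\nu_k\eta$, and let $\psi$ be its orthogonal projection onto $\cG_t$. By \eqref{square},
\[
|\Gamma_t\phi|^2=|\nu_k\eta|^2-2k\big(\|\phi\|_{(0,t)}^2-\|\psi\|^2\big)=e^{-2kt}|\nu_k\eta|^2+2k\|\psi\|^2 .
\]
If $x(0)=0$, then \eqref{zk} gives $\langle z_k(t),\eta\rangle=-e^{kt}\int_0^t\langle f,\phi\rangle\,ds$. By the density in Lemma \ref{lem-G}, we get $\sigma_k(t,\eta)=e^{kt}\|\psi\|$, also when only test trajectories are used. This proves \eqref{n-norm}.

Integrating \eqref{zk}, we have $z_k=kC(k-A)^{-1}Vx-V(y-G(k)u)$ when $x(0)=0$. By \eqref{bk} and \eqref{Vx},
\begin{equation}\label{zk-bound}
|z_k(T)|\le ck\|f\|_{(0,T)},
\end{equation}
which gives the bound on $n_k$.

Let $\chi\in C_c^\infty(\mathbb R)$ be equal to $1$ near $0$. Let $(x^k,u^k)$ be the smooth trajectory starting from $b_kv$ with control $u^k(t)=\chi(kt)e^{kt}v$. It coincides with $e^{kt}(b_kv,v)$ near $t=0$. By \eqref{smooth-bound}, its pair satisfies
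\begin{equation}\label{fk-bound}
\|f^k\|_{(0,T)}\le ck^2|v| .
\end{equation}
Hence $P(T)[b_kv]\le ck^4|v|^2$, which gives the bound on $w_k$.
\end{proof}

\subsection{The rank of \texorpdfstring{$\Theta$}{Theta}}

The rank of an operator is the Hilbert dimension of the closure of its range. We will use twice the identity
\begin{equation}\label{split}
p_k-(\id-\Theta)=p_k\Theta-(\id-p_k)(\id-\Theta).
\end{equation}

\begin{proposition}\label{pro-rank}
For almost every $t$, we have $\rank(\id-\Theta(t))=\dim\mU$ and $\rank\Theta(t)\le\dim\mY$. Under \ref{H1}, for every $T>0$,
\begin{equation}\label{norm-conv}
\int_0^T\|p_k(t)-(\id-\Theta(t))\|^2\,dt\to0\qquad\text{as }k\to+\infty .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a determinant estimate.} Let $\mU_0\subset\mU$ have finite dimension. Let $w$ be the restriction of $w_k$ to $\mU_0$, and let $p^0_k=w(w^*w)^{-1}w^*$ be the projection onto its range. By \eqref{wn},
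\[
\frac d{dt}\log\det(w^*w)=2k\tr(p_k^0\Theta p_k^0).
\]
Lemma \ref{lem-growth} then yields
\begin{equation}\label{det}
\int_0^T\tr(p_k^0\Theta p_k^0)\,dt=O\Big(\frac{\log k}{k}\Big).
\end{equation}
So, for almost every $t$, there is $k$ for which this trace is less than $1$. Then $\id-\Theta(t)$ is injective on the range of $p_k^0(t)$, and its rank is at least $\dim\mU_0$. This proves the first rank assertion if $\dim\mU=\infty$. The second one is trivial if $\dim\mY=\infty$. The remaining cases follow from \eqref{norm-conv}, because a norm limit of orthogonal projections of fixed rank and corank is a projection of that rank and corank.

\emph{Step 2: the case $\dim\mE<\infty$.} Set $m=\dim\mU$, $r=\dim\mY$, and
\[
\alpha_k=\tr(p_k\Theta p_k),\qquad \beta_k=\tr\big((\id-p_k)(\id-\Theta)(\id-p_k)\big).
\]
By \eqref{split}, the integrand in \eqref{norm-conv} is at most $\alpha_k+\beta_k$. From \eqref{det}, and from the same computation for $n_k$, we get
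\begin{equation}\label{traces}
\begin{aligned}
\int_0^T\alpha_k\,dt\to0&\quad\text{and}\quad\tr(\id-\Theta)=m+\beta_k-\alpha_k&&\text{if }m<\infty,\\
\int_0^T\beta_k\,dt\to0&\quad\text{and}\quad\tr\Theta=r+\alpha_k-\beta_k&&\text{if }r<\infty .
\end{aligned}
\end{equation}
If $m$ and $r$ are both finite, we obtain \eqref{norm-conv}, and also
\begin{equation}\label{trace-bound}
\int_0^T\tr(\id-\Theta)\,dt\le mT,\qquad \int_0^T\tr\Theta\,dt\le rT .
\end{equation}

\emph{Step 3: only one of $m$, $r$ is finite.} By \eqref{traces}, it suffices to prove \eqref{trace-bound} again. By \eqref{derivative}, the two integrals in \eqref{trace-bound} equal
\[
\sum_j\|(\id-\Pi_T)\xi_j\|_{(0,T)}^2\qquad\text{and}\qquad\sum_j\|\Pi_T\xi_j\|_{(0,T)}^2,
\]
where $(\xi_j)$ is the union of orthonormal bases of $\mU$ and $\mY$. Let $\mU_n$ and $\mY_n$ be spanned by the first $n$ vectors of these bases.

If $m<\infty$, compose $C$ with the projection onto $\mY_n$, and let $\cG_T^n$ be the space associated with this system. The projection onto $\mU\times\mY_n$ maps $\cG_T$ into $\cG_T^n$. If $r<\infty$, restrict the controls to $\mU_n$ instead. The projection onto $\mU_n\times\mY$ then maps $\cG_T^\perp$ into the orthogonal complement of $\cG_T^n$ in $L^2((0,T);\mU_n\times\mY)$.

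In either case, every element of the relevant subspace $\mathcal M$ is a limit of elements of the subspaces $\mathcal M_n$. Hence the corresponding orthogonal projections satisfy $\|\mathrm{pr}_{\mathcal M}\,g\|\le\liminf\|\mathrm{pr}_{\mathcal M_n}g\|$ for every $g$. Fatou's lemma and Step 2 give \eqref{trace-bound}.
\end{proof}

\section{Proof of Theorem \ref{thm-feedback}}\label{sect-feedback}

By \eqref{derivative} and \eqref{dictionary}, we have $0\le P'(t)[x]\le|\Gamma_tf|^2\le c\|f\|^2_{C^1([0,T];\mE)}$ for $t\in[0,T]\setminus\cN$. Hence $P$ is Lipschitz. We enlarge $\cN$ so that the rank assertions of Proposition \ref{pro-rank} hold outside it.

\medskip
\emph{Proof of (i).} Apply the Gram--Schmidt process to the vectors $(\id-\Theta(t))^{1/2}\xi_j$, where $(\xi_j)$ is a basis of $\mE$, discarding zero vectors. This gives a measurable orthonormal basis of the closure of the range of $\id-\Theta(t)$. By Proposition \ref{pro-rank}, we can map it onto a fixed orthonormal basis of $\mU$. Composing this isometry with $(\id-\Theta(t))^{1/2}$, we obtain strongly measurable operators $M(t)\in\cL(\mE,\mU)$ with dense range, such that
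\[
M(t)^*M(t)=\id-\Theta(t).
\]
With the notation of \eqref{dictionary}, define $K(t)(x,u)=M(t)\Gamma_tf$. Then
\[
\sL(P(t))[x,u]-|K(t)(x,u)|^2=\langle\Theta(t)\Gamma_tf,\Gamma_tf\rangle=P'(t)[x],
\]
and the rank of this form is at most that of $\Theta(t)$.

\medskip
\emph{Proof of (ii).} Let $E_t$ be the orthogonal projection of $L^2((0,T);\mE)$ onto the elements of $\cG_T$ which vanish on $(0,t)$. For an arbitrary smooth $f$, Lemma \ref{lem-G} gives
\[
\|E_tf\|^2=\|f\|_{(t,T)}^2-\pi_{T-t}(f_t).
\]
This function of $t$ is Lipschitz and vanishes at $T$. When $T-t\notin\cN$, Proposition \ref{pro-Theta} shows that its derivative is
\[
-|f(t)|^2-2\re\pi_{T-t}(f_t',f_t)+\langle\Theta(T-t)\Gamma_{T-t}f_t,\Gamma_{T-t}f_t\rangle=-|(\mK f)(t)|^2,
\]
where $(\mK f)(t)=M(T-t)\Gamma_{T-t}f_t$. Hence $\mK$ extends to a bounded operator from $L^2((0,T);\mE)$ to $L^2((0,T);\mU)$, and
\begin{equation}\label{nest}
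\|\mK f\|_{(t,T)}=\|E_tf\|\qquad\forall t\in[0,T].
\end{equation}
Taking $t=0$, we see that $\mK$ is isometric on $\cG_T$ and zero on $\cG_T^\perp$. By \eqref{nest}, $\mK(\id-E_t)f$ vanishes on $(t,T)$. Also, $\mK E_tf$ has the same norm on $(t,T)$ as on $(0,T)$, so it vanishes on $(0,t)$. Therefore
\begin{equation}\label{intertwine}
\one_{(t,T)}\mK=\mK E_t .
\end{equation}

We claim that $\mK$ is onto. Its range is closed. Let $g$ be orthogonal to it. Applying \eqref{intertwine} to a constant $\xi\in\mE$, we get
\[
\int_t^T\langle M(T-s)\xi,g(s)\rangle\,ds=0\qquad\forall t\in[0,T].
\]
Since $\mE$ is separable and $M(T-s)$ has dense range, $g=0$. The claim is proved.

Now let $x_0\in\cX$. The feasible pairs form the space $f_{\rm opt}+\cG_T$, where the optimal pair $f_{\rm opt}$ belongs to $\cG_T^\perp$. Hence $\mK$ maps this space isometrically onto $L^2((0,T);\mU)$, and \eqref{cost} is the Pythagorean theorem. On pairs of smooth trajectories, which are dense by Lemma \ref{lem-G}, $\mK f$ is the function \eqref{loop}. Finally, by \eqref{intertwine}, an element $f$ of $\cG_T$ vanishes on $(0,t)$ if and only if $\mK f$ does.

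\medskip
\emph{Proof of (iii).} The space of smooth trajectories is separable for the $C^\infty$ topology, and the difference quotients of $Q$ are locally equicontinuous on it. Hence $Q'(t)[x]$ exists, and the assumed relations between $Q'$ and $\sL(Q)$ hold, outside a null set independent of $(x,u)$. Along a smooth trajectory, $t\mapsto Q(T-t)[x(t)]$ is Lipschitz. Integrating its derivative gives
\[
\int_0^T\big(|y|^2+|u|^2\big)\,dt=Q(T)[x_0]+\int_0^T\Big(\sL(Q(T-t))[x(t),u(t)]-Q'(T-t)[x(t)]\Big)\,dt .
\]
Take the infimum over the smooth trajectories starting from $x_0$. By density, the left-hand side gives $P(T)[x_0]$. The last integral is nonnegative, and its infimum is zero under the additional assumption. \qed

\section{Proof of Theorem \ref{thm-Euler}}\label{sect-Euler}

\emph{Step 1: the recursion is a discrete optimal control problem.} Given $x\in\mH$ and $v\in\mU$, set $\bar x=J_kx+b_kv$. Then $A\bar x+Bv=k(\bar x-x)$. For a bounded Hermitian form $Q$, we have $Q[2\bar x-x]-Q[x]=4\re Q[\bar x-x,\bar x]$. Therefore
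\[
Q[x]+\frac2k\sR_k(Q)[J_kx,0]=\inf_{v\in\mU}\Big(\frac2k\big(|v|^2+|C(\bar x,v)|^2\big)+Q[2\bar x-x]\Big).
\]
By induction, $P_{k,n}$ is bounded and nonnegative, and $P_{k,n}[x_0]$ is the minimum of $\frac2k\sum_{j<n}(|u_j|^2+|y_j|^2)$ for the midpoint rule
\begin{equation}\label{midpoint}
x_j=\bar x_j-\frac1k(A\bar x_j+Bu_j),\qquad x_{j+1}=\bar x_j+\frac1k(A\bar x_j+Bu_j),\qquad y_j=C(\bar x_j,u_j).
\end{equation}

\emph{Step 2: Laguerre expansions.} Let $k>\omega$ and $z=(k-s)/(k+s)$. The functions with Laplace transforms $\sqrt{2k}\,z^j/(k+s)$, $j\ge0$, form an orthonormal basis of $L^2(0,+\infty)$. Let $\Lambda=\Lambda_{k,n}$ be the orthogonal projection onto the span of the first $n$ of them, acting on vector-valued functions. These functions are polynomials times $e^{-kt}$, so $\Lambda$ extends to $L^2_\omega$. If $g\in L^2_\omega$ and
\[
\hat g(s)=\frac2{k+s}\sum_{j\ge0}a_jz^j\qquad\text{near }s=k,
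\]
then $\widehat{\Lambda g}$ is obtained by keeping the terms with $j<n$, and $\|\Lambda g\|^2=\frac2k\sum_{j<n}|a_j|^2$. This is clear on $L^2$ and extends to $L^2_\omega$ by density.

Let $x_0\in\cX$, and consider a smooth trajectory starting from $x_0$ with compactly supported control. By \eqref{smooth-bound}, applied with a slightly smaller $\omega$, it belongs to $L^2_\omega$. Denote by $\bar x_j$, $u_j$, $y_j$ the coefficients of $x$, $u$, $y$ in the above expansion. The identity $s\hat x-x_0=A\hat x+B\hat u$ becomes
\[
(1-z)\sum_j\bar x_jz^j-x_0=\frac{1+z}k\sum_j(A\bar x_j+Bu_j)z^j .
\]
Together with $\hat y=C(\hat x,\hat u)$, this is \eqref{midpoint}. By adding test trajectories, we can prescribe $u_0,\dots,u_{n-1}$. Hence
\begin{equation}\label{Laguerre}
P_{k,n}[x_0]=\inf_f\|\Lambda f\|^2,
\end{equation}
where $f$ ranges over the pairs of these trajectories.

\emph{Step 3: the limit of $\Lambda$.} Let $k\to+\infty$ and $2n/k\to T$. We have $\id-\Lambda=UU^*$, where $U$ multiplies Laplace transforms by $z^n$. On the imaginary axis, $|z^n|=1$ and $z^n\to e^{-sT}$. Hence $\Lambda\to\one_{(0,T)}$ strongly on $L^2$.

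If $g$ is in the range of $\Lambda$, then $z^{-n}\hat g$ belongs to the Hardy space of the left half-plane. Plancherel's theorem on the line $\re s=-2\omega$ gives
\[
\|e^{2\omega t}g\|\le\Big(\frac{k+2\omega}{k-2\omega}\Big)^n\|g\|\le c\|g\| .
\]
By the Cauchy--Schwarz inequality, we deduce that
\begin{equation}\label{weighted}
\|e^{\omega t}(\Lambda\phi-\one_{(0,T)}\phi)\|\to0\qquad\forall\phi\in L^2 .
\end{equation}
By duality, the operators $\Lambda:L^2_\omega\to L^2$ are uniformly bounded. So $\Lambda f\to\one_{(0,T)}f$ in $L^2$ for every $f\in L^2_\omega$. With \eqref{Laguerre} and Lemma \ref{lem-G}, this proves that $\limsup P_{k,n}[x_0]\le P(T)[x_0]$.

\emph{Step 4: the lower bound.} Fix one pair $f$ as in \eqref{Laguerre}. Let $f+(u^k,y^k)$ realize the infimum up to $1/k$, so that $\hat y^k=G\hat u^k$. Along a subsequence realizing the lower limit, $\Lambda(u^k,y^k)$ converges weakly in $L^2$ to some $(u,y)$. The Laplace transform of $V^2\Lambda y^k-\mF\Lambda u^k$ vanishes to order $n$ at $s=k$. Hence
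\[
\int_0^\infty\langle V^2\Lambda y^k-\mF\Lambda u^k,\Lambda\phi\rangle\,dt=0\qquad\forall\phi\in L^2((0,+\infty);\mY).
\]
The first factor converges weakly in $L^2_\omega$. By \eqref{weighted}, we obtain $V^2y=\mF u$ on $(0,T)$. Thus $f+(u,y)$ is feasible for $x_0$, and
\[
\liminf P_{k,n}[x_0]\ge\|f+(u,y)\|_{(0,T)}^2\ge P(T)[x_0].
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm-closed}}\label{sect-closed}

\subsection{Some useful lemmas}

When $\mU$ and $\mY$ both have infinite dimension, the determinant argument is no longer sufficient. We replace it with the following criterion.

\begin{lemma}\label{lem-criterion}
Let $0<a<T$. Assume that, for all large $k$,
\begin{equation}\label{doubling}
|w_k(T)v|\le c|w_k(a)v|\quad\forall v\in\mU,\qquad |n_k(T)\eta|\le c|n_k(a)\eta|\quad\forall\eta\in\mY .
\end{equation}
Then $p_k\to\id-\Theta$ strongly, as multiplication operators on $L^2((a,T);\mE)$.
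\end{lemma}

\begin{proof}
Set $X_k(t)=w_k(t)\big(w_k(a)^*w_k(a)\big)^{-1}w_k(t)^*$. Since $w_k^*w_k$ is nondecreasing, \eqref{doubling} gives
\[
p_k(t)\le X_k(t)\le c\,\id\qquad\forall t\in[a,T].
\]
By \eqref{wn}, $X_k'=k(\Theta X_k+X_k\Theta)$. So the integral of $\Theta X_k+X_k\Theta$ over any subinterval of $(a,T)$ is $O(1/k)$. By density of step functions, $\Theta X_k+X_k\Theta$ tends to zero in the weak operator topology of $L^2((a,T);\mE)$.

Let $X$ be a weak cluster point of $X_k$. Then $\Theta X=-X\Theta$. Hence $X$ commutes with $\Theta^2$, and therefore with its nonnegative square root $\Theta$. It follows that $X\Theta=0$. As this holds for every cluster point,
\[
\|p_k\Theta g\|^2\le\langle X_k\Theta g,\Theta g\rangle\to0\qquad\forall g\in L^2((a,T);\mE).
\]
The same argument, applied to $n_k$ and $\id-\Theta$, shows that $(\id-p_k)(\id-\Theta)\to0$ strongly. We conclude by \eqref{split}.
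\end{proof}

The next lemma says that a trajectory can be prolonged at a comparable cost, if we are allowed to modify its last part.

\begin{lemma}\label{lem-prolong}
Assume \ref{H2} or \ref{H3}, and let $0<t_1<t_2<t_3$. For every test trajectory, with pair $f$, there is a test trajectory which coincides with it on $[0,t_1]$ and whose pair satisfies $\|\tilde f\|_{(0,t_3)}\le c\|f\|_{(0,t_2)}$.
\end{lemma}

\begin{proof}
Let $\chi$ be smooth, equal to $1$ on $[0,t_1]$ and to $0$ on $[t_2,+\infty)$. Under \ref{H3}, take $\tilde u=\chi u$. The corresponding state is
\[
\tilde x(t)=\chi(t)x(t)-\int_0^te^{(t-s)A}\chi'(s)x(s)\,ds,
\]
so that $\|C\tilde x\|_{(0,t_3)}\le c\|x\|_{(0,t_2)}\le c\|Cx\|_{(0,t_2)}$.

Under \ref{H2}, the function $(\id+FG)^{-1}=\id-FG(\id+FG)^{-1}$ is also bounded on a half-plane. Hence $\big((\id+FG)^{-1},G(\id+FG)^{-1}\big)$ is the transfer function of a causal operator $\Phi$, which is bounded on $L^2_\gamma$ for large $\gamma$. We have $f=\Phi(u+Fy)$. Set $\tilde f=\Phi(\chi(u+Fy))$. This function is smooth and vanishes near $0$, and the Laplace transforms of its components are related by $G$. It is therefore the pair of a smooth trajectory starting from $0$. By causality, $\tilde f=f$ on $[0,t_1]$, and the estimate follows from the boundedness of $\Phi$. It remains to cut off the control after $t_3$.
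\end{proof}

\begin{lemma}\label{lem-doubling}
Under \ref{H2}, \ref{H3} or \ref{H4}, the estimates \eqref{doubling} hold for all $0<a<T$.
\end{lemma}

\begin{proof}
Assume \ref{H4}. Then $\|b_k\|+\|G(k)\|\le ck^{-1/2}$ and $P(T)[x]\le c|x|^2$. By \eqref{mild}, $\sigma_k(T,\eta)\le ck^{-1/2}|\eta|$. So \eqref{w-norm} and \eqref{n-norm} show that $w_k(T)$ and $n_k(T)$ are bounded uniformly in $k$. Since $|w_k(a)v|\ge|v|$ and $|n_k(a)\eta|\ge|\eta|$, we get \eqref{doubling}.

Assume now \ref{H2} or \ref{H3}. Lemma \ref{lem-prolong}, with the times $1$, $1+a$, $1+T$, gives $P(T)[x(1)]\le c\|f\|^2_{(0,1+a)}$ for every test trajectory. We minimize over the continuation after time $1$, using Lemma \ref{lem-G}, and obtain
\[
P(T)[x(1)]\le c\big(\|f\|^2_{(0,1)}+P(a)[x(1)]\big).
\]
Apply this to a test trajectory equal on $[0,1]$ to
\[
e^{k(t-1)}(b_kv,v)-e^{-k}(x^k(t),u^k(t)),
\]
where $(x^k,u^k)$ is the trajectory in the proof of Lemma \ref{lem-growth}. Then $x(1)=b_kv-e^{-k}x^k(1)$. By \eqref{fk-bound} on $(0,1+T)$, we have $\|f^k\|^2_{(0,1)}+P(T)[x^k(1)]\le ck^4|v|^2$. It follows that
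\[
P(T)[b_kv]\le c\Big(\frac{|v|^2+|G(k)v|^2}k+P(a)[b_kv]+k^4e^{-2k}|v|^2\Big).
\]
By \eqref{w-norm}, this is the first estimate in \eqref{doubling}.

For the second one, take a test trajectory with $\|f\|_{(0,T)}\le1$, and apply Lemma \ref{lem-prolong} with the times $T-a$, $T$, $T+1$. The difference of the two trajectories vanishes on $[0,T-a]$, so that
\[
|\langle z_k(T)-\tilde z_k(T),\eta\rangle|\le c\,\sigma_k(a,\eta).
\]
On the other hand, integrating \eqref{zk} backward from $T+1$ gives
\[
\langle\tilde z_k(T),\eta\rangle=e^{-k}\langle\tilde z_k(T+1),\eta\rangle+\int_T^{T+1}e^{-k(s-T)}\langle\tilde f(s),\nu_k\eta\rangle\,ds .
\]
By \eqref{zk-bound} and the Cauchy--Schwarz inequality, the modulus of this expression is at most $ck^{-1/2}|\nu_k\eta|$. Hence $\sigma_k(T,\eta)\le c\,\sigma_k(a,\eta)+ck^{-1/2}|\nu_k\eta|$, and we conclude by \eqref{n-norm}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-closed}}

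Let $0<a<T$. Under \ref{H1} we use Proposition \ref{pro-rank}, and in the other cases we use Lemmas \ref{lem-criterion} and \ref{lem-doubling}. In all cases, $\id-p_k\to\Theta$ strongly on $L^2((a,T);\mE)$. A strong limit of orthogonal projections is a projection, so $\Theta(t)^2=\Theta(t)$ for almost every $t$. By \eqref{Rk-proj}, \eqref{derivative} and \eqref{dictionary},
\[
\sR_k(P(t))[x,u]=|(\id-p_k(t))\Gamma_tf|^2\longrightarrow|\Theta(t)\Gamma_tf|^2=P'(t)[x]\qquad\text{in }L^1(a,T).
\]
These functions are bounded by $|\Gamma_tf|^2$, and $a$ is arbitrary. This proves \eqref{closed}.

If a Lipschitz family $Q$ satisfies \eqref{closed}, then $Q'\le\sL(Q)$, since $v=0$ is allowed in \eqref{Rk}. Theorem \ref{thm-feedback}(iii) gives $Q\le P$. \qed

\subsection{Proof of Corollary \ref{cor}}

By Remark \ref{rem-bounded}, \eqref{closed} holds at $(x,0)$ for $x\in\cD(A)$. Computing the infimum in \eqref{Rk}, we find
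\[
\sR_k(P)[x,0]=2\re\langle Px,Ax\rangle+|Cx|^2-|S_k^{-1/2}N_kx|^2,
\]
where
\[
N_kx=B_k^*Px+\frac1kB_k^*(PAx+C^*Cx),\qquad S_k=\id+\frac2kB_k^*PB_k+\frac1{k^2}B_k^*C^*CB_k .
\]
Since $\sR_k(P)\ge0$, the quantity $|S_k^{-1/2}N_kx|$ is bounded on $[0,T]$, uniformly in $k$. By \ref{H4}, the last terms of $N_kx$ and $S_k$ are $O(k^{-1/2})$ and $O(k^{-1})$. As $\id+\frac2kB_k^*PB_k\ge\id$, removing them changes this quantity by $O(k^{-1/2})$, uniformly on $[0,T]$. \qed

\appendix

\section{Proof of Proposition \ref{pro-examples}}\label{sect-examples}

\emph{Proof of (a).} Take $\mH=\mU=\ell^2$, $\mY=\mathbb C$, and
\[
(Ax+Bu)_j=-4^jx_j+2^ju_j\quad(j\ge1),\qquad C(x,u)=\sum_{j\ge1}2^{-j}(Ax+Bu)_j .
\]
Then $G(k)v=\langle v,g_k\rangle$, where $g_k=(k/(k+4^j))_{j\ge1}$. Each coordinate of $g_k$ tends to $1$. Hence $|g_k|\to+\infty$, and $g_k/|g_k|$ tends weakly to zero. For every $(x,u)\in\mW$, we thus have
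\[
\sR_k(0)[x,u]=\frac{|C(x,u)-\langle u,g_k\rangle|^2}{1+|g_k|^2}\to0 ,
\]
so the zero family solves \eqref{closed}. For $x_0=(1,0,\dots)$, the output with zero control is $-2e^{-4t}$. The zero pair is therefore not feasible, and $P(T)[x_0]>0$ because the infimum is attained.

\medskip
\emph{Proof of (b).} Let $\mu$ be a singular probability measure on $[0,1]$, with full support and no atoms. The similarity theorem for nests \cite{Dav84} (see also \cite{Lar85}) states that a dimension-preserving order isomorphism between nests in separable Hilbert spaces is implemented by an invertible operator. It provides an invertible $S:L^2(0,1)\to L^2(\mu)$ such that
\[
S\,L^2(0,T)=L^2([0,T],\mu)\qquad\forall T\in[0,1].
\]
After multiplying $S$ by a constant, we may assume that $P_0=S^*S-\id\ge0$.

For $T\le1$, we have $x(T)=e^{TA}x_0+\tilde u$, where $\tilde u(s)=u(T-s)$ is an arbitrary element of $L^2(0,T)$ and is orthogonal to $e^{TA}x_0$. The cost is thus $\|Sx(T)\|^2-|e^{TA}x_0|^2$, and its infimum is
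\[
\langle P_0e^{TA}x_0,e^{TA}x_0\rangle-Q(T)[x_0],\qquad\text{where }Q(T)[x_0]=\|\one_{[0,T]}Se^{TA}x_0\|^2_{L^2(\mu)} .
\]
For $x_0\in\cD(A^\infty)$, the first term is smooth in $T$. Suppose, by contradiction, that $Q(\cdot)[x_0]$ is absolutely continuous for all such $x_0$.

Set $g(T)=Se^{TA}x_0$. For each $T$, the pointwise modulus of $g(T)$ is bounded $\mu$-almost everywhere by $g_*=|g(0)|+\int_0^1|g'(r)|\,dr\in L^2(\mu)$. The measure $g_*^2\mu$ is singular, so its derivative vanishes Lebesgue almost everywhere. Hence the moving endpoint does not contribute, and
\[
Q'(T)[x_0]=2\re\langle\one_{[0,T]}g'(T),g(T)\rangle_{L^2(\mu)}=2\re Q(T)[Ax_0,x_0]
\]
for almost every $T$. The right-hand side is continuous, so by absolute continuity the equality holds for every $T$. Therefore $t\mapsto Q(T-t)[e^{tA}x_0]$ is constant, and $Q(T)=0$.

By density, $S$ maps the range $L^2(T,1)$ of $e^{TA}$ into $L^2((T,1],\mu)$. So $S$ commutes with the multiplication by $\one_{[0,T]}$, for every $T$. It follows that
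\[
\int_a^b|S1|^2\,d\mu=\|S\one_{(a,b)}\|^2\le\|S\|^2(b-a)\qquad\text{for }0\le a<b\le1 .
\]
The measure $|S1|^2\mu$ is thus both singular and absolutely continuous. Hence $S1=0$, which contradicts the invertibility of $S$. \qed

\end{document}
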